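# Margin minus variance bounds without martingales

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the risk bound of Rückert and Kramer for Margin Minus Variance (MMV) rule learning. An elementary inequality bounds the estimation error of every weighted rule set by the largest error among $n(2n+1)$ ordinary sample means, where $n$ is the number of rules. Hoeffding's inequality and a union bound then finish the argument, without covariance matrices or martingales. For $n\ge 2$ the bound holds simultaneously for all weight vectors, with the original constants and a faster decaying tail. This includes vectors with negative entries, for which the original proof has a gap. For $n=1$ the simultaneous version is false, and the theorem as stated follows from a classical pairing argument.

**Keywords** Rule learning · Margins · Capacity control · Concentration inequalities

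## 1 Introduction

A weighted rule set classifies an instance by a vote, and the margin measures how clearly this vote favors the correct class. Rückert and Kramer (2008) choose the weights so that the mean of the training margins minus their variance is as large as possible. Their main theorem limits the amount by which this quantity can overestimate its true value, and their learning system uses it to decide how many rules to keep.

The theorem is worded for a single weight vector. However, the learner picks its weights after seeing the data, and the original proof accordingly aims at all weight vectors at once. We prove this stronger reading, too. The main obstacle is that the sample variance is not a sum of independent terms. The original proof therefore passes to the entries of the empirical covariance matrix and decomposes each of them into martingale differences.

We remove the obstacle before any probability is involved. The variance is the second moment minus the squared mean, and only the squared mean is not an average. Because the desired bound is one-sided, the square can be replaced by a linear upper estimate. What remains is a plain sample mean for each pair of rules.

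Section 2 reviews earlier work. Section 3 fixes the setting and states the results, Sect. 4 compares the argument with the original one, and Sect. 5 concludes. All proofs are in the Appendix.

## 2 Related work

MMV was introduced for propositional rules by Rückert and Kramer (2006). The bound considered here is Theorem 1 of Rückert and Kramer (2008), whose proof follows the martingale method of McDiarmid (1989). We know of no other proof of its simultaneous version. For one fixed weight vector, the empirical MMV is a U-statistic, so the pairing argument of Hoeffding (1963, Sect. 5) applies. We reuse that argument for the case of a single rule. Maurer and Pontil (2009) control sample variances through self-bounding inequalities and covering numbers. In portfolio selection, Fan et al. (2008) bound the error of a mean-variance objective under a 1-norm constraint by the largest errors in the mean vector and the covariance matrix.

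Writing the second moment of a vote as an average over pairs of voters is standard in the PAC-Bayesian analysis of majority votes, as is adding the negation of every voter (Lacasse et al. 2007; Germain et al. 2015). Masegosa et al. (2020) call the resulting pairwise quantity the tandem loss. Closest to our construction is the tandem loss with an offset of Wu et al. (2021). Up to an affine transformation, the functions in (3) below are such losses, with a separate offset for each rule.

Our only probabilistic tool is the mean-sensitive form of Theorem 1 of Hoeffding (1963); see also Hertz (2020). We include its short proof, using the familiar exponential reweighting argument (Boucheron et al. 2013, Chap. 2).

## 3 Capacity control by pairs of rules

We first recall the definitions, then state the risk bound, and finally give the lemma from which it follows.

### 3.1 The setting

An example is a pair $(x,y)\in[-1,1]^n\times\{-1,+1\}$, where $x(k)$ is the output of the $k$th rule and $y$ is the class label. The sample consists of $m\ge2$ independent examples $(x_i,y_i)$ from an arbitrary distribution $D$. For a function $f$ of an example, let $\mathbf Ef$ be its mean under $D$ and $\hat{\mathbf E}f$ its mean over the sample. The *deviation*
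$$\Delta f:=\hat{\mathbf E}f-\mathbf Ef$$
is linear in $f$ and vanishes on constants. We write $t_+:=\max(t,0)$.

A rule set is a vector $w\in\mathcal B_1^n:=\{w\in\mathbb R^n\mid\|w\|_1\le1\}$. Its *margin* $u(x,y):=y\,w^Tx$ takes values in $[-1,1]$. The true and empirical means and variances of the margin are
$$\mu_w:=\mathbf Eu,\qquad \hat\mu_w:=\hat{\mathbf E}u,\qquad \sigma_w:=\mathbf E[u^2]-\mu_w^2,\qquad \hat\sigma_w:=\frac m{m-1}\big(\hat{\mathbf E}[u^2]-\hat\mu_w^2\big).$$
The *true MMV* is $\gamma_w:=\mu_w-\sigma_w$, and the *empirical MMV* is $\hat\gamma_w:=\hat\mu_w-\hat\sigma_w$.

### 3.2 The risk bound

**Theorem 1** *For every $0<\delta<1$ and every $w\in\mathcal B_1^n$, with probability at least $1-\delta$,*
$$\gamma_w\ \ge\ \hat\gamma_w-\sqrt{18\,\frac{2\ln n+\ln\frac1\delta}{m}}.\tag{1}$$
*If $n\ge2$, then with probability at least $1-\delta$, inequality (1) holds for all $w\in\mathcal B_1^n$ simultaneously.*

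The first assertion is the theorem of Rückert and Kramer as stated (for $\delta\ge1$ there is nothing to prove). The condition $n\ge2$ in the second assertion is necessary, as we show in Sect. 4.2. The proof in the Appendix gives somewhat more: for all $n\ge1$ and $\varepsilon>0$,
$$\mathbf{Pr}\Big[\sup_{w\in\mathcal B_1^n}(\hat\gamma_w-\gamma_w)\ge\varepsilon\Big]\le n(2n+1)\,e^{-3m\varepsilon^2/32}.\tag{2}$$
Thus, for $n\ge2$, the coefficient of $\ln\frac1\delta$ in (1) can be lowered from $18$ to $32/3$.

### 3.3 Reduction to sample means

We call the $2n$ functions $(x,y)\mapsto\pm y\,x(k)$ the *signed rules*. Since $\mathcal B_1^n$ is the convex hull of the signed unit vectors, every margin is a convex combination of signed rules. For signed rules $a$ and $b$, put $c_a:=(\mathbf Ea)_+$ and
$$g_{ab}:=2-(1-a)(1-b)+\tfrac12(c_b\,a+c_a\,b).\tag{3}$$
These functions depend neither on the sample nor on $w$. As $g_{ab}=g_{ba}$, there are at most $n(2n+1)$ of them.

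**Lemma 1**

(i) *For every sample and every $w\in\mathcal B_1^n$, we have $\hat\gamma_w-\gamma_w\le\max_{a,b}\Delta g_{ab}$.*

(ii) *With $h:=(c_a+c_b)/2$, we have $|g_{ab}|\le2+h$ and $(\mathbf Eg_{ab})_+\ge2h$.*

Part (i) turns the problem into one about finitely many sample means. Part (ii) says that $g_{ab}$ can leave the interval $[-2,2]$ only if its mean moves toward the top of its range, where upward deviations are less likely.

## 4 Comparison to the original proof

The original proof bounds an exponential moment of the supremum over $w$ through the covariance entries. It then constructs a martingale for each entry, calculates the increments and their ranges, and iterates a conditional form of Hoeffding's lemma. Here these steps are replaced by the three-line calculation (5) and the range estimate in Lemma 1(ii). Two small examples clarify the scope of the results.

### 4.1 Negative weights

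Inequalities (4)–(6) of Rückert and Kramer (2008) bound the supremum in (2) by
$$\max_{k,l}\big[(\hat\mu_k-\mu_k)-(\hat\sigma_{kl}-\sigma_{kl})\big],$$
where $\mu_k$ and $\sigma_{kl}$ are the means and covariances of the variables $y\,x(k)$. This is correct for nonnegative weights that sum to one, but not on all of $\mathcal B_1^n$.

For instance, let all $y\,x(k)$ equal the same uniformly random sign, and consider a sample on which this sign is always $-1$. The displayed maximum is $0$, whereas $w=(-1,0,\dots,0)^T$ has $\hat\gamma_w-\gamma_w=2$. Adding the negated rules repairs the step, but turns $2\ln n$ into $2\ln(2n)$. In our proof, the better exponent in (2) pays for the negated rules.

### 4.2 A single rule

Let $n=1$ and $m=3$, and let $y\,x(1)$ be a uniformly random sign. The absolute sample mean and the sample variance of this sign are either $(1,0)$ or $(\frac13,\frac43)$. Choose $w=\pm\frac12$ with the sign of the sample mean. Then $\hat\gamma_w-\gamma_w$ is $\frac34$ in the first case and $\frac1{12}$ in the second, so the supremum over $w$ is always at least $\frac1{12}$. The square root in (1), on the other hand, tends to $0$ as $\delta\to1$. Hence the simultaneous version of (1) is false for $n=1$.

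## 5 Discussion and conclusion

The MMV risk bound follows from Hoeffding's inequality for independent variables and a union bound over pairs of signed rules. The reduction relies on two features of the problem: only overestimation of the MMV has to be controlled, and the variance does not change when all weights are negated. Besides shortening the proof, it covers negative weights and improves the tail. We do not claim that the constant $32/3$ is optimal.

## Appendix: Proofs

*Proof of Theorem 1* We use the following classical inequality, which is proved at the end of this appendix.

**Theorem 2** (Hoeffding's inequality) *Let $\bar X$ be the mean of $r$ independent copies of a random variable $X$ with $|X|\le M$, and let $v>0$ satisfy $v\ge M^2-(\mathbf EX)_+^2$. Then, for $\varepsilon>0$ and $s:=r\varepsilon/v$,*
$$\mathbf{Pr}[\bar X-\mathbf EX\ge\varepsilon]\le\mathbf E\,e^{s(\bar X-\mathbf EX-\varepsilon)}\le e^{-r\varepsilon^2/(2v)}.\tag{4}$$

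By Lemma 1(ii), this applies to $X=g_{ab}$ with $r=m$ and $v=\frac{16}3$, because
$$(2+h)^2-(2h)^2=\tfrac{16}3-3\big(h-\tfrac23\big)^2\le\tfrac{16}3.$$
Hence $\mathbf{Pr}[\Delta g_{ab}\ge\varepsilon]\le e^{-3m\varepsilon^2/32}$. Lemma 1(i) and a union bound give (2).

Now let $\varepsilon$ be the square root in (1). The right-hand side of (2) becomes $n(2n+1)\,n^{-27/8}\,\delta^{27/16}$. For $n\ge2$ this is at most $\delta$, since $n(2n+1)\le\frac54n^3\le n^{10/3}\le n^{27/8}$. This proves both assertions for $n\ge2$.

It remains to treat a fixed $w$ for $n=1$, which we do by Hoeffding's pairing argument. Let $u_i$ be the margin of the $i$th example, and for $i\ne j$ put
$$X_{ij}:=\tfrac12\big(1+u_i+u_j-(u_i-u_j)^2\big).$$
These variables have expectation $\frac12+\gamma_w$ and average $\frac12+\hat\gamma_w$. They satisfy $|X_{ij}|\le\frac32$; by concavity, the lower bound need only be checked at $u_i,u_j=\pm1$.

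Let $r:=\lfloor m/2\rfloor\ge m/3$. For every set $P$ of $r$ disjoint index pairs, the mean $\bar X_P$ of the corresponding $X_{ij}$ has independent terms. By symmetry, the average of $\bar X_P$ over all $P$ is $\frac12+\hat\gamma_w$. Markov's inequality, convexity of the exponential function, and (4) with $v=\frac94$ give
$$\mathbf{Pr}[\hat\gamma_w-\gamma_w\ge\varepsilon]\le\max_P\mathbf E\,e^{s(\bar X_P-\mathbf E\bar X_P-\varepsilon)}\le e^{-2r\varepsilon^2/9}\le e^{-m\varepsilon^2/18}=\delta.\qquad\square$$

*Proof of Lemma 1* (i) Replacing $w$ by $-w$ preserves both variances and changes the sign of $\Delta u=\hat\mu_w-\mu_w$. It therefore suffices to consider the case $\Delta u\ge0$.

Write the margin as a convex combination $u=\sum_ap_a\,a$ of signed rules, and put $c:=\sum_ap_ac_a$. We have $\hat\sigma_w\ge\hat{\mathbf E}[u^2]-\hat\mu_w^2$, $\hat\mu_w\le1$ and $\mu_w\le c$. Therefore
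$$\begin{aligned}
\hat\gamma_w-\gamma_w&\le(1+\hat\mu_w+\mu_w)\,\Delta u-\Delta(u^2)\\
&\le(2+c)\,\Delta u-\Delta(u^2)\\
&=\Delta\big(2-(1-u)^2+cu\big)=\sum_{a,b}p_ap_b\,\Delta g_{ab}.
\end{aligned}\tag{5}$$
The weights $p_ap_b$ are nonnegative and sum to one, which proves (i).

(ii) Since $0\le1-b\le2$ and $1-a\ge0$, we have
$$2a\le2-(1-a)(1-b)\le2.\tag{6}$$
The last term of (3) has absolute value at most $h$, so $|g_{ab}|\le2+h$.

For the second claim, assume by symmetry that $\mathbf Ea\ge\mathbf Eb$. If $\mathbf Ea\le0$, then $h=0$ and the claim is trivial. Otherwise $\mathbf Ea=c_a$, and (6) gives $\mathbf Eg_{ab}\ge2c_a+\frac12c_a\mathbf Eb$. If $\mathbf Eb\ge0$, this is at least $2c_a\ge2h$. If $\mathbf Eb<0$, it is at least $c_a=2h$. $\square$

*Proof of Theorem 2* The first inequality in (4) is Markov's. For the second, let $\psi(t):=\ln\mathbf Ee^{tX}$. Then $\psi'(t)$ and $\psi''(t)$ are the mean and variance of $X$ after its distribution is reweighted by $e^{tX-\psi(t)}$, so that
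$$0\le\psi''(t)\le M^2-\psi'(t)^2.$$
For $t\ge0$, the left inequality gives $\psi'(t)\ge\psi'(0)=\mathbf EX$, and the right one then gives $\psi''(t)\le v$. Hence $\psi(t)\le t\,\mathbf EX+vt^2/2$. With $t=\varepsilon/v$, independence shows that the middle term of (4) equals
$$e^{r(\psi(t)-t\,\mathbf EX-t\varepsilon)}\le e^{-r\varepsilon^2/(2v)}.\qquad\square$$
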